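# Minimax-Optimal Multi-instance AUC Maximization from Sub-bags

Claude

*Autonomous unpublished manuscript*

## Abstract

When a bag of $N$ instances does not fit in memory, multi-instance learning (MIL) models are trained on random sub-bags of $B$ instances and tested on whole bags. We determine, up to logarithmic factors, the best accuracy attainable in this way, with arbitrary dependence inside a bag. Let $p=B/N$, let the instance class have VC dimension $d$, and suppose $m_+$ positive and $m_-$ negative sub-bags are observed. Under the standard MIL assumption, the minimax value of $1-\mathrm{AUC}$ is
$$\tilde\Theta\Big(\min\Big\{1,\ \frac{d}{p\,m_+}+\frac{d}{p^2m_-}\Big\}\Big)\qquad\text{for every }1\le B\le N.$$
One instance per bag therefore suffices for a fast rate. In contrast, a learner that returns a single model from the class can fail with unlimited data when $B\le\sqrt{N/8}$. For bags of at least polylogarithmic size and $p\le0.9$, we also determine the minimax ROC curve. It has a phase transition at $B=N/2$ and shows that classification is polynomially harder than ranking.

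## 1. Introduction

In MIL, one label describes a bag of instances, such as the slices of a scan or the patches of a pathology slide. Under the standard assumption, a bag is positive exactly when it contains a positive instance, called a witness (Dietterich et al., 1997). Medical bags are often too large to load, so training uses **stochastic pooling** over a few sampled instances.

Zhu et al. (2023) studied stochastic pooling for AUC maximization. They observed that a prediction pooled over a mini-batch is biased, and their MIDAM algorithm corrects the bias with a running estimate for every bag. Their guarantee is convergence to a stationary point of a surrogate objective. This leaves the underlying question open: *what AUC on whole bags can be reached by looking at only $B$ instances per bag?*

There is reason to expect a negative answer. A small sub-bag of a positive bag may well contain no witness. Moreover, for $B\ll\sqrt N$ the distribution of sub-bags does not even approximately determine the whole-bag error of a given classifier (Linial & Nisan, 1990). No loss computed from a single sub-bag can remove this obstruction.

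We show that learning is possible nonetheless, because the learner need not identify the correct model. It can combine many models, each of which explains new positive sub-bags and rarely fires on negative ones.

Our contributions are the following.

- We determine the minimax AUC under the standard assumption for every sub-bag size (Theorem 1). Subsampling costs a factor $N/B$ in positive bags and $(N/B)^2$ in negative bags. The upper bound uses max pooling. The lower bound holds for all bag scorers, including attention models.
- If the best max-pooled model has AUC $1-\Delta$, the bound gains a term $\sqrt\Delta\,N/B$. This term is also optimal, up to logarithms, when $B$ is smaller than $N$ by a polylogarithmic factor.
- We determine the minimax ROC curve (Theorem 2). With $m$ sub-bags per class, the classification error decays as $m^{-2/3}$ for $1/2\le p\le0.9$ and as $m^{-(2-2p)/(4-5p)}$ for $p\le1/2$. The ranking error decays as $m^{-1}$ throughout.

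## 2. Related Works

**Stochastic pooling.** MIDAM handles smoothed-max pooling and attention pooling (Ilse et al., 2018) through coupled compositional optimization (Wang & Yang, 2022). Later work improves the optimization rates for such objectives (Jiang et al., 2026; Wei et al., 2026). These results bound optimization error rather than the attainable AUC.

**Theory of MIL.** Sabato & Tishby (2012) show that arbitrary, fully observed bags raise the VC dimension by at most a factor $O(\log N)$. Guarantees for training on single instances assume more. Blum & Kalai (1998) assume independent instances. Doran & Ray (2016) treat bags as distributions and require negative instances to appear in negative bags. Kozdoba et al. (2018) use a mixing assumption. We make none of these assumptions, and we know of no earlier minimax result in terms of $B$.

**Partial observations.** The $\sqrt N$ barrier comes from approximate inclusion–exclusion (Linial & Nisan, 1990). Estimating the probability that a bag has no witness after random erasures is lossy population recovery (Dvir et al., 2012; Moitra & Saks, 2013). Its optimal exponent, our $\beta$, and the transition at one half are due to Polyanskiy et al. (2017); see also De et al. (2017). Lemmas 3 and 12 follow their complex-analytic approach. They estimate one probability at rate $m^{-\beta}$, and our learning rates are faster than this.

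**Combining hypotheses.** Goldwasser et al. (2020) take unions of hypotheses to abstain under arbitrary covariate shift. They obtain the rate $\sqrt{d/m}$, a trade-off between errors and abstentions, and a square-root loss under noise. This is the closest precedent for our case $B=1$, and our lower bounds also use their idea of hiding the target among decoys. Our update builds on Winnow (Littlestone, 1988), on trading the two kinds of mistakes (Helmbold et al., 2000), and on rounding multiplicative weights in online set cover (Alon et al., 2009).

## 3. Preliminaries

**Notations.** The instance space $\mathcal Z$ is countable, only to avoid measurability questions. A bag $\mathcal X$ is a multiset of $N$ instances. Its sub-bag $\mathcal B$ consists of $B$ entries chosen uniformly without replacement. Put
$$p=B/N,\qquad L=100+\ln(Nm_+m_-),\qquad \rho=\frac L{L+1},\qquad \beta(p)=\min\Big\{\frac12,\frac p{2(1-p)}\Big\}.$$
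The letters $c,C$ denote positive absolute constants that may change between uses. A tilde hides powers of $L$. The *$\pi$-thinning* of a multiset keeps each entry independently with probability $\pi$.

**Learning from sub-bags.** A problem is a pair $(P_+,P_-)$ of arbitrary distributions on bags. The learner receives one sub-bag from each of $m_+$ independent draws from $P_+$ and $m_-$ independent draws from $P_-$. Its output is evaluated on whole bags.

**AUC and ROC.** For a bag scorer $s$ and independent $\mathcal X_\pm\sim P_\pm$, let
$$\mathrm{err}(s)=1-\mathrm{AUC}(s)=\Pr[s(\mathcal X_+)<s(\mathcal X_-)]+\tfrac12\Pr[s(\mathcal X_+)=s(\mathcal X_-)].$$
For a bag classifier, FN and FP denote its false negative and false positive rates.

**Max pooling.** An instance scorer $\phi:\mathcal Z\to[0,1]$ gives the bag scorer $s_\phi(\mathcal X)=\max_{x\in\mathcal X}\phi(x)$. A class $\mathcal F$ of instance scorers has level sets $\mathcal H=\{\{\phi\ge v\}:\phi\in\mathcal F,\ 0<v\le1\}$.

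For $U\subseteq\mathcal Z$, let $K_U(\mathcal X)$ count the entries of $\mathcal X$ in $U$. We say that $U$ *meets* $\mathcal X$ if $K_U(\mathcal X)\ge1$, and identify $U$ with the classifier that flags the bags it meets. Let $\mathrm{fp}(U)$ be the probability that $U$ meets a negative sub-bag. A set that meets a bag meets its sub-bag with probability at least $p$, so
$$p\,\mathrm{FP}(U)\le\mathrm{fp}(U)\le\mathrm{FP}(U).\tag{1}$$

## 4. Multi-instance AUC Maximization from Sub-bags

We keep a weight $w_h$ for each set $h$ in a finite dictionary $\mathcal C\subseteq\mathcal H$ and predict with a random union $U$ drawn from these weights. A negative sub-bag halves the weight of every set that meets it. A positive sub-bag $\mathcal B$ multiplies $w_h$ by $1+\Gamma(i,j)$. Here $i=K_U(\mathcal B)$ counts the instances already covered, and $j=K_{h\setminus U}(\mathcal B)$ counts those that $h$ would add.

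### 4.1 Stochastic Pooling Updates

The **plain rule**, with step size $\kappa\in(0,1]$, uses mini-batch max pooling without correction:
$$\Gamma(i,j)=\kappa\,\mathbb 1\{i=0,\ j\ge1\}.\tag{2}$$

The **debiased rule** is needed only for Theorem 2. Let $\pi=p-1/L$. First draw $B'\sim\mathrm{Bin}(N,\pi)$ and keep $B'$ random entries of the positive sub-bag. This simulates a $\pi$-thinning of the whole bag, and it *fails* if $B'>B$. Put
$$\omega=\frac{1-\pi}\pi,\qquad \lambda=\beta(\pi)\ln\frac1\kappa,\qquad \theta=\frac{\kappa^{1-\beta(\pi)}}{16L},$$
and define $g$ and $\Gamma$ by
$$G(v)=\sum_{i\ge0}g(i)v^i=\frac{1-\exp\big(-2\lambda\frac{1+\omega v}{1-\rho v}\big)}{1+\omega v},$$
$$\Gamma(i,j)=\theta\big(g(i)-g(i+j)\big)+\kappa\rho^i\,\mathbb 1\{j\ge1\}.\tag{3}$$
The first term of (3) estimates whether $h$ meets a whole bag that $U$ misses. The second is a bonus that offsets the bias and variance of this estimate.

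### 4.2 The Unified Algorithm

Let $\bar n_\pm=\lfloor m_\pm/6\rfloor$. Form three disjoint parts of the data, each with $2\bar n_+$ positive and $2\bar n_-$ negative sub-bags. The dictionary $\mathcal C$ contains one member of $\mathcal H$ for each labeling that $\mathcal H$ induces on the instances of the first part. Algorithm 1 runs on one of the other parts.

> **Algorithm 1.** Input: a rule $\Gamma$ and integers $n_\pm\le\bar n_\pm$.
>
> 1. Set $w_h=1/|\mathcal C|$ for $h\in\mathcal C$, and $T=n_++n_-$.
> 2. For $t=1,\dots,T$:
>    - Draw independent $\xi_h\sim\mathrm{Poisson}(w_h)$ and set $U_t=\bigcup\{h:\xi_h\ge1\}$.
>    - With probability $n_-/T$, take the next negative sub-bag and halve $w_h$ for each $h$ that meets it.
>    - Otherwise take the next positive sub-bag $\mathcal B$, thinned under rule (3), and multiply each $w_h$ by $1+\Gamma(K_{U_t}(\mathcal B),K_{h\setminus U_t}(\mathcal B))$.
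> 3. Return $U_\tau$ for a uniform $\tau\in[T]$. If the data ran out or a thinning failed, return $\emptyset$.

For a target false positive rate $\alpha$, both rules use $n_+=\bar n_+$. The other parameters are
$$\text{plain:}\quad n_-=\min\Big\{\bar n_-,\Big\lceil\frac{4n_+}{\alpha p}\Big\rceil\Big\},\qquad\kappa=\min\Big\{1,\frac{\alpha pn_-}{4n_+}\Big\};\tag{4}$$
$$\text{debiased:}\quad n_-=\bar n_-,\qquad\kappa=\frac{\alpha pn_-}{12Ln_+}.\tag{5}$$

**Ranking.** Let $\alpha_j=2^{j+1}/(p\bar n_-)$ for $j\ge1$. For every $\alpha_j\le1$, run the plain rule with target $\alpha_j$ and fresh randomness to obtain $U^{(j)}$. Odd $j$ use the second part of the data and even $j$ use the third. Return $s_{\hat\phi}$, where $\hat\phi(x)=\max\{1/j:x\in U^{(j)}\}$ and $\max\emptyset=0$.

**Computational Costs:** A step loads $B$ instances and makes $O(B|\mathcal C|)$ membership tests. No running estimate is kept for any bag, and test bags can be streamed. The dictionary may have size exponential in $d$, so our optimality claims are statistical. Efficiency for all classes is unlikely: even with whole bags, efficient MIL for rectangles would yield an efficient learner for DNF (Auer et al., 1998).

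## 5. Minimax Analysis

**Approach of Analysis.** Uniform convergence over unions would pay for every set in the union and miss the fast rate. We use two potentials instead. Negative steps remove total weight in proportion to FP, so FP is small if positive steps add little weight. The log-weight of a good set grows in proportion to FN, so FN is small as well. For the lower bounds, we hide witnesses among decoys by constructing very different bag distributions with almost equal sub-bag distributions.

**Assumption 1.** The level sets $\mathcal H$ have VC dimension at most $d$, where $d\ge1$, and some $\phi^*\in\mathcal F$ has $\mathrm{err}(s_{\phi^*})\le\Delta$, where $0\le\Delta\le1$.

The standard MIL assumption, with the true instance labeling in $\mathcal F$, gives $\Delta=0$.

**Definition 1.** Let $\mathcal F$ and $P$ range over classes and problems satisfying Assumption 1. Learners know $\mathcal F$, may be randomized, and may return any function of the bag. Define
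$$\mathcal E=\sup_{\mathcal F}\ \inf_{\text{learner}}\ \sup_P\ \mathbb E\,\mathrm{err}(\hat s).$$
For $\Delta=0$, the minimax ROC curve is $1-\mathcal R(\alpha)$, where
$$\mathcal R(\alpha)=\sup_{\mathcal F}\ \inf_{\text{learner}}\Big\{\sup_P\mathbb E\,\mathrm{FN}:\ \sup_P\mathbb E\,\mathrm{FP}\le\alpha\Big\}.$$

**Theorem 1 (minimax AUC).** For all $1\le B\le N$, the ranking algorithm, which does not know $\Delta$, achieves
$$\mathbb E\,\mathrm{err}(s_{\hat\phi})\le C\Big(\frac{\sqrt\Delta}p+\frac{dL}{p\,m_+}+\frac{dL^2}{p^2m_-}\Big).$$
Conversely, if $\Delta=0$ or $p\le1/(10L^2)$, then
$$\mathcal E\ge\frac c{L^2}\min\Big\{1,\ \frac{\sqrt\Delta}p+\frac d{p\,m_+}+\frac d{p^2m_-}\Big\}.$$

**Remark:** The quadratic cost falls on the negative class, which is usually the abundant one. The upper bound also applies when $P_\pm$ are uniform on a fixed training set. For $\Delta=0$ it then gives expected training AUC $1-\epsilon$ from $\tilde O(d/(p^2\epsilon))$ sampled sub-bags, whatever the number of bags. The lower bounds concern independent sub-bags. They do not cover methods such as MIDAM that link repeated visits to the same bag.

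**Theorem 2 (minimax ROC curve).** There is an absolute constant $C_0\ge1$ with the following property. Suppose $p\le0.9$, $N\ge L^6$ and $C_0dL^2/(pm_-)\le\alpha\le1/8$. Then
$$cL^{-4}\,\Psi(\alpha)\le\mathcal R(\alpha)\le CL^3\,\Psi(\alpha),\qquad \Psi(\alpha)=\min\Big\{1,\ \frac d{p\,m_+}\max\Big\{1,\frac{m_+}{\alpha p\,m_-}\Big\}^{1-\beta(p)}\Big\}.$$

**Corollary 1 (classification).** Let $\Delta=0$ and $m_+=m_-=m$. If
$$\alpha^*=p^{-1}(d/m)^{1/(2-\beta(p))}$$
satisfies the conditions of Theorem 2, then the minimax value of $\mathbb E[\mathrm{FP}+\mathrm{FN}]$ is $\tilde\Theta(\alpha^*)$.

**Remark:** With whole bags this value is $\tilde O(d/m)$. Dropping a tenth of every bag already changes it to $\tilde\Theta((d/m)^{2/3})$. The theorem also identifies when bias correction can help. By Lemma 5, the plain rule attains $\Psi$ with $\beta$ replaced by $0$. This is optimal up to logarithms for AUC at every $B$, and for the ROC curve when $p=O(1/L)$.

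Finally, combining models is necessary.

**Proposition 1.** Suppose $8B^2\le N$ or $m_+\le\frac14e^{N/(64B)}$. There is a class of two scorers such that every learner that selects one of them, and pools its scores in any way, has $\mathbb E\,\mathrm{err}\ge1/8$ on some problem with $\Delta=0$.

The proofs are in the appendix.

## 6. Conclusions

Under the standard MIL assumption, training on sub-bags preserves the fast rate for AUC at a cost polynomial in $N/B$. It changes the exponent for classification, and it can defeat any single-model learner. Open questions include the logarithmic factors, the optimal dependence on $\Delta$ for large sub-bags, and whether these rates can be reached with few calls to an optimization oracle for $\mathcal F$.

## A. Technical Lemmas

The function $\beta$ is 2-Lipschitz. Hence
$$e^{-2}\le\kappa^{\beta(p\pm1/L)}/\kappa^{\beta(p)}\le e^2\qquad\text{for }e^{-L}\le\kappa\le1.\tag{6}$$

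### A.1 Lemmas for the upper bounds

We assume $m_\pm\ge24L$. Otherwise the upper bounds are at least one for large $C$, and in Theorem 2 the empty set attains them. Thus $\bar n_\pm\ge\max\{3L,m_\pm/7\}$, and (4) and (5) give $n_\pm\ge3L$.

**Lemma 1.** We have $\ln|\mathcal C|\le dL$. For each $\eta\in(2\Delta,1)$ there is $\tilde h\in\mathcal C$, depending on the data only through the first part, with
$$\mathbb E\,\mathrm{FN}(\tilde h)\le\eta+\frac{CdL}{pm_+},\qquad \mathbb E\,\mathrm{fp}(\tilde h)\le\frac{2\Delta}\eta+\frac{CdL}{m_-}.$$

*Proof.* By Sauer's lemma, $\mathcal H$ induces at most $(k+1)^d$ labelings on $k$ instances. This gives the first claim.

Write $s=s_{\phi^*}$ and choose $v$ with $P_+(s<v)\le\eta\le P_+(s\le v)$. Each pair with $s(\mathcal X_+)\le v\le s(\mathcal X_-)$ has ranking loss at least $1/2$. So $P_-(s\ge v)\le2\Delta/\eta<1$, which forces $v>0$. Thus $h^*=\{\phi^*\ge v\}\in\mathcal H$ has $\mathrm{FN}(h^*)\le\eta$ and $\mathrm{FP}(h^*)\le2\Delta/\eta$. Let $\tilde h\in\mathcal C$ agree with $h^*$ on the first part.

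We use the $\epsilon$-net theorem (Blumer et al., 1989). Suppose a family of events induces at most $\Pi$ patterns on any $2n$ points, and $n\epsilon\ge8$. Then the probability that some event of mass above $\epsilon$ contains none of $n$ independent points is at most $2\Pi\,2^{-\epsilon n/2}$.

Apply this, for each label, to the events "$h\triangle h^*$ meets the sub-bag", with $n=2\bar n_\pm$ and $\Pi=(2nB+1)^d\le e^{dL}$. Integrating over $\epsilon$ shows that $\tilde h\triangle h^*$ meets a fresh sub-bag with probability at most $CdL/m_\pm$. It therefore meets a fresh whole bag with probability at most $CdL/(pm_\pm)$. ∎

The *ideal run* of Algorithm 1 has unlimited data and exact thinning. The real run can be coupled to return either the same set or $\emptyset$. By Chernoff's bound, each class runs out of data with probability at most $e^{-n_\pm/3}\le e^{-L}$. When $N\ge L^6$, Hoeffding's inequality bounds the probability of any thinning failure by $m_+e^{-2N/L^2}\le e^{-L}$. So passing to the real run does not increase FP, and it increases the expected FN by at most $3e^{-L}$.

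Condition on the first part of the data and consider the ideal run. Let $w^t$ be the weights before step $t$. Put $\overline{\mathrm{FN}}=\mathbb E\,\mathrm{FN}(U_\tau)$ and $\overline{\mathrm{FP}}=\mathbb E\,\mathrm{FP}(U_\tau)$. Let $\Gamma_h$ be the value of $\Gamma$ for $h$, computed from $U_\tau$ and a fresh positive sub-bag, and put $I=\mathbb E\sum_hw_h^\tau\Gamma_h$.

**Lemma 2.** Suppose $\Gamma>-1$. For every $h\in\mathcal C$,
$$\overline{\mathrm{FP}}\le\frac{2(1+n_+I)}{pn_-},\qquad n_+\mathbb E\ln(1+\Gamma_h)\le dL+\ln(1+n_+I)+n_-\mathrm{fp}(h).$$

*Proof.* Summing the expected changes over all steps gives
$$0<\mathbb E\sum_hw_h^{T+1}=1+n_+I-\frac{n_-}2\,\mathbb E\sum_hw_h^\tau\,\mathrm{fp}(h).$$
Since $\Pr[\xi_h\ge1]\le w_h$, a union bound and (1) show that the last expectation is at least $p\,\overline{\mathrm{FP}}$. This proves the first claim. Similarly,
$$\mathbb E\ln w_h^{T+1}=-\ln|\mathcal C|+n_+\mathbb E\ln(1+\Gamma_h)-n_-\mathrm{fp}(h)\ln2.$$
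By Jensen's inequality, the left side is at most $\ln(1+n_+I)$. ∎

**Lemma 3.** In the debiased rule, let $e^{-L}\le\kappa\le1$ and $\bar\rho=1-\pi+\pi\rho$. For all integers $i,K\ge0$,
$$|g(i)|\le2L\kappa^{\beta(\pi)-1/2}\rho^i,\qquad \big|\mathbb E\,g(\mathrm{Bin}(K,\pi))-\mathbb 1\{K=0\}\big|\le\kappa^{\beta(\pi)}\bar\rho^{\,K}.$$

*Proof.* The singularity of $G$ at $-1/\omega$ is removable, so $G$ is analytic for $|v|<1/\rho$. Put $z=\rho v$, $\omega'=\omega/\rho$ and
$$y=\frac{1+\omega'z}{1-z}=-\omega'+\frac{1+\omega'}{1-z}.$$
For $|z|<1$ we have $\mathrm{Re}\frac1{1-z}\ge\frac12$, so $\mathrm{Re}\,y\ge(1-\omega')/2$. With $E=e^{\lambda(\omega'-1)_+}$, this gives $|1-e^{-2\lambda y}|\le E\min\{2,2\lambda|y|\}$. Hence
$$|G(v)|\le E\min\Big\{\frac2{|1+\omega'z|},\frac{2\lambda}{|1-z|}\Big\}.$$
Because $(1+\omega'z)+\omega'(1-z)=1+\omega'$, one of the two denominators is at least one. So $|G|\le2\max\{1,\lambda\}E$.

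Since $\beta(\pi)=1/(2\max\{\omega,1\})$, both $\lambda$ and $\lambda\omega$ are at most $L/2$. Therefore $E\le e^{1/2}e^{\lambda(\omega-1)_+}=e^{1/2}\kappa^{\beta(\pi)-1/2}$. Cauchy's estimate gives the first claim.

For small $\zeta$ and $q=1-\pi$,
$$\sum_K\mathbb E\,g(\mathrm{Bin}(K,\pi))\,\zeta^K=\frac1{1-q\zeta}\,G\Big(\frac{\pi\zeta}{1-q\zeta}\Big)=1-\exp\Big(-\frac{2\lambda}{1-\bar\rho\zeta}\Big).$$
On $|\zeta|<1/\bar\rho$, the exponential has modulus at most $e^{-\lambda}=\kappa^{\beta(\pi)}$. Cauchy's estimate gives the second claim. ∎

The next lemma shows that the bonus in (3) adds little weight, however large the total weight is.

**Lemma 4.** Fix weights $w$ and a multiset $\mathcal B$, and draw $U$ as in Algorithm 1. Then
$$\sum_hw_h\,\mathbb E\big[\rho^{K_U(\mathcal B)}\mathbb 1\{K_{h\setminus U}(\mathcal B)\ge1\}\big]\le L+1.$$

*Proof.* Write the bracket as $F_h(\xi)$. For Poisson variables, $w_h\mathbb EF_h(\xi)=\mathbb E[\xi_hF_h(\xi-e_h)]$, where $e_h$ is a unit vector. The term $\xi_hF_h(\xi-e_h)$ vanishes unless $\xi_h=1$ and $h$ covers an entry of $\mathcal B$ that no other drawn set covers. If there are $\ell$ such sets, removing one leaves at least $\ell-1$ entries covered. So the sum of these terms is at most $\ell\rho^{\ell-1}\le1/(1-\rho)=L+1$. ∎

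Let $W(\mathcal X)$ be the total weight at time $\tau$ of the sets meeting a multiset $\mathcal X$. Given the weights, $U_\tau$ misses $\mathcal X$ with probability $e^{-W(\mathcal X)}$.

**Lemma 5.** For $4/(p\bar n_-)\le\alpha\le1$, the plain rule with (4) has expected FP at most $\alpha$, conditionally on the first part. Unconditionally,
$$\mathbb E\,\mathrm{FN}\le C\Big(\frac1p\sqrt{\frac\Delta\alpha}+\frac{dL}{pm_+}+\frac{dL}{\alpha p^2m_-}\Big).$$

*Proof.* Here $I=\kappa\,\mathbb E[W(\mathcal B)e^{-W(\mathcal B)}]\le\kappa$. By (4), both $1$ and $\kappa n_+$ are at most $\alpha pn_-/4$. Lemma 2 gives $\overline{\mathrm{FP}}\le\alpha$.

If $U_\tau$ misses a bag and $h$ meets it, then $\Gamma_h=\kappa$ with probability at least $p$. Hence $\mathbb E\ln(1+\Gamma_h)\ge\frac{\kappa p}2(\overline{\mathrm{FN}}-\mathrm{FN}(h))$, and Lemma 2 gives
$$\overline{\mathrm{FN}}\le\mathrm{FN}(h)+\frac{4dL+2n_-\mathrm{fp}(h)}{\kappa pn_+}.$$
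Checking the cases $\kappa=1$ and $\kappa<1$ in (4) shows that
$$\frac1{\kappa pn_+}\le\frac1{pn_+}+\frac4{\alpha p^2\bar n_-},\qquad \frac{n_-}{\kappa pn_+}\le\frac5{\alpha p^2}.$$
Take $h=\tilde h$ from Lemma 1 with $\eta=e^{-L}+2p^{-1}\sqrt{\Delta/\alpha}$, and average over the first part. If $\eta\ge1$, the claim is trivial. ∎

### A.2 Lemmas for the lower bounds

Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard facts $\mathrm{TV}\le H$ and $H^2\le\min\{2\mathrm{TV},\chi^2\}$. Also, $H$ is a metric, and $H^2$ is jointly convex, subadditive over products, and nonincreasing under Markov kernels.

The instances are a filler $o$, a known witness $u$, and candidates $[k]\times[r]$, where $k\ge2d$. The sets $\{i\}\times[r]$ are called *groups*. Let $\langle x\rangle$ denote the bag with one $x$ and $N-1$ fillers, and also the point mass on that bag.

The hidden set $S$ consists of $d$ candidates from distinct groups, and $S^\circ$ is the union of the other groups. A *neighbor* of $S$ is obtained by replacing some $x\in S$ with some $x'\in S^\circ$. Unless stated otherwise, $\mathcal F=\{\phi_S\}$, where $\phi_S$ equals $1$ at $u$, $1/2$ on $S$, and $0$ elsewhere. Its level sets have VC dimension at most $d$.

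**Lemma 6.** Suppose problems $P^S$ satisfy $P_+^S(\langle x\rangle)\ge\epsilon_+/|S|$ for $x\in S$ and $P_-^S(\langle x'\rangle)\ge\epsilon_-/|S^\circ|$ for $x'\in S^\circ$. Suppose the training data under neighbors are within total variation $1/2$. Then:

- Every learned scorer has $\mathbb E\,\mathrm{err}\ge\epsilon_+\epsilon_-/4$ for some $S$.
- Every learned classifier has $\mathbb E\,\mathrm{FN}/\epsilon_++\mathbb E\,\mathrm{FP}/\epsilon_-\ge1/2$ for some $S$.

The same holds with the two labels exchanged.

*Proof.* Let $\ell(x,x')\in\{0,\frac12,1\}$ be the ranking loss of the output when $\langle x\rangle$ is positive and $\langle x'\rangle$ is negative. Then $\ell(x,x')+\ell(x',x)=1$. If $S'$ is the neighbor that replaces $x$ by $x'$, it follows that
$$\mathbb E_S\,\ell(x,x')+\mathbb E_{S'}\,\ell(x',x)\ge\tfrac12.$$
The map $(S,x,x')\mapsto(S',x',x)$ is an involution. So $\mathbb E_S\,\ell(x,x')$ averages at least $1/4$ over all triples, which gives the first claim. For a classifier $f$ we have $\ell(x,x')=\frac12(1-f(\langle x\rangle)+f(\langle x'\rangle))$, which gives the second. The argument is symmetric in the labels. ∎

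**Lemma 7.** For $\alpha\le1/8$, we have $\mathcal R(\alpha)\ge c\min\{1,d/(pm_+)\}$. Also $\mathcal E\ge c\min\{1,d/(pm_\pm)\}$ for both signs.

*Proof.* Take $r=1$, $k=2d+4(m_++m_-)$ and $a=\min\{1/d,1/(4pm_+)\}$. Let $P_+^S$ give mass $a$ to each $\langle x\rangle$ with $x\in S$, and the rest to $\langle u\rangle$. Let $P_-^S$ be uniform on the bags $\langle x'\rangle$ with $x'\in S^\circ$. Then $s_{\phi_S}$ has no error, and neighbors have $\mathrm{TV}\le m_+ap+m_-/(k-d)\le1/2$. Apply Lemma 6 with $\epsilon_+=da$ and $\epsilon_-=1$.

For the other sign, exchange the labels, replace $\langle u\rangle$ by $\langle o\rangle$, and use the class of indicators of the sets $S^\circ$. This class also has VC dimension at most $d$. ∎

An *$(r,\gamma,\delta)$-gadget* is a list of distributions $Q_0,\dots,Q_r$ on bags over $\{o,u\}\cup[r]$ with three properties:

1. Every bag of $Q_0$ contains $u$.
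2. For $z\in[r]$, $Q_z$ gives mass $\gamma$ to $\langle z\rangle$, and all its other bags contain $u$.
3. The sub-bag laws of $Q_z$ and $Q_0$ satisfy $H^2\le\delta$.

**Lemma 8.** If an $(r,\gamma,\delta)$-gadget exists and $0<\alpha\le1/8$, then
$$\mathcal R(\alpha)\ge c\gamma\min\Big\{1,\frac{dr}{\alpha pm_-},\frac d{\delta m_+}\Big\}.$$
The same bound with $\alpha=1/8$ holds for $\mathcal E$.

*Proof.* Put
$$k=\max\{2d,\lceil128\alpha pm_-/r\rceil\},\qquad a=\min\Big\{\frac1k,\frac1{16\delta m_+}\Big\},\qquad b=\frac{8\alpha}{kr}.$$
Under $P_+^S$, choose each group $i$ with probability $a$. Identify it with $[r]$, and draw from $Q_z$ if $(i,z)\in S$ and from $Q_0$ if $S$ misses the group. Give the remaining mass to $\langle u\rangle$. Under $P_-^S$, give mass $b$ to $\langle x\rangle$ for every candidate $x\notin S$, and the rest to $\langle o\rangle$.

The scorer $s_{\phi_S}$ has no error. For neighbors, the training data satisfy $H^2\le2m_+a\delta+2m_-pb\le1/4$. Apply Lemma 6 with $\epsilon_+=da\gamma$ and $\epsilon_-=(k-d)rb\ge4\alpha$. ∎

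**Lemma 9.** Let $n\ge1$ and $R=4n^2$. There are reals $\sigma_1,\dots,\sigma_R$ with $\sum|\sigma_K|\le2$ such that $f(0)=\sum_K\sigma_Kf(K)$ for every polynomial $f$ of degree at most $n$. In particular, $\sum\sigma_K=1$.

*Proof.* This is the standard argument for the approximate degree of OR. Suppose $|f|\le1$ on $[R]$, and let $M=\max_{[0,R]}|f|$. Markov's polynomial inequality gives $|f'|\le2n^2M/R=M/2$ on $[0,R]$. Thus $M\le1+M/2$, so $|f(0)|\le2$. By Hahn–Banach, evaluation at zero extends to a functional of norm at most 2 on $(\mathbb R^R,\|\cdot\|_\infty)$. ∎

Below we place the non-fillers of a bag in a fixed set of *active* positions. The sampled positions are independent of the bag. For $A$ active positions, a union bound gives
$$\Pr[\text{more than }n\text{ active positions are sampled}]\le\binom A{n+1}p^{n+1}.\tag{7}$$

**Lemma 10.** Suppose $p\le1/(10L^2)$. With $n=\lceil L\rceil$, $R=4n^2$ and $r=\lfloor1/(2p)\rfloor$, there is an $(r,\frac1{4R},2e^{-L})$-gadget.

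*Proof.* We have $R\le5L^2$, $R\le r$ and $R+r\le1/p\le N$. For $0\le K,J\le R$, define a distribution $D(K,J)$ as follows. Place $K$ copies of $u$ uniformly among $R$ active positions. Give each $z\in[r]$ one more active position, which holds $z$ independently with probability $J/R$. All other entries are fillers.

Let $D_z(K,J)$ be the same distribution with $z$ forced to be present. Then $D_z(0,0)=\langle z\rangle$, and $D_z(K,J)\le R\,D(K,J)$ pointwise for $J\ge1$. With sums over $K,J\in[R]$, set
$$Q_0=\sum\frac{|\sigma_K\sigma_J|}{\|\sigma\|_1^2}D(K,J),\qquad Q_z=Q_0+\frac1{4R}\Big(D_z(0,0)-\sum\sigma_K\sigma_JD_z(K,J)\Big).$$
The pointwise bound and $\|\sigma\|_1^2\le4$ show that $Q_z\ge0$. Its total mass is one. Properties 1 and 2 follow.

Condition on sampled positions that include at most $n$ active ones. The probability of each sub-bag under $D_z(K,J)$ is then a polynomial of degree at most $n$ in each of $K$ and $J$. By Lemma 9 applied twice, $Q_z$ and $Q_0$ have the same conditional sub-bag law. By (7), the excluded event has probability at most $1/(n+1)!\le e^{-L}$. ∎

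Sampling exactly $B$ entries differs from independent thinning. The next lemma compares the two without any error term.

**Lemma 11.** Let $\pi=p+1/L\le1$ and $n\le N/(8L^2)$. There is a single Markov kernel that, for every bag with at most $n$ non-fillers, maps the $\pi$-thinning of its non-fillers to its sub-bag.

*Proof.* Write $(x)_j$ for the falling factorial and put $c_j=(B)_j/((N)_j\pi^j)$. For $J\subseteq[n]$, define
$$\nu(J)=\sum_{F\subseteq[n]\setminus J}(-1)^{|F|}c_{|J|+|F|}.$$
Möbius inversion gives $\sum_{J\supseteq E}\nu(J)=c_{|E|}$. In particular, $\nu$ has total mass one.

We claim that $\nu\ge0$. Let $j=|J|$. If $j>B$, then $\nu(J)=0$. Otherwise $\nu(J)=c_j\psi_{n-j}$, where $N'=N-j$, $B'=B-j$ and
$$\psi_\ell=\sum_i(-1)^i\binom\ell i\frac{(B')_i}{(N')_i\pi^i}.$$
These are values of Krawtchouk polynomials. With $q=1-\pi$, they satisfy $\psi_0=1$ and the recurrence (Koekoek et al., 2010, §9.11)
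$$\pi(N'-\ell)\psi_{\ell+1}=\big[\pi(N'-\ell)+\ell q-B'\big]\psi_\ell-\ell q\,\psi_{\ell-1}.$$
Note that $\pi N'-B'\ge N/L$. Let $\ell<n$, and suppose $\ell=0$ or $0<\psi_{\ell-1}\le2L\psi_\ell$. Then the right side is at least $(N/L-\ell-2L\ell)\psi_\ell\ge\frac N{2L}\psi_\ell$. So $\psi_{\ell+1}\ge\psi_\ell/(2L)>0$, and induction proves the claim.

The $\pi$-thinning of $J\sim\nu$ contains each $E\subseteq[n]$ with probability $(B)_{|E|}/(N)_{|E|}$. It therefore has the law of the sampled positions inside $[n]$.

Now place the non-fillers at uniformly random distinct positions of $[n]$. An entry is sampled exactly when it survives thinning and its position lies in $J$. The required kernel thus places the survivors at random in $[n]$, keeps those in $J$, and adds fillers up to size $B$. ∎

**Lemma 12.** If $p\le0.9$, $N\ge L^6$ and $e^{-L}\le\kappa\le1$, there is a $(1,\gamma,C\kappa)$-gadget with $\gamma\ge cL^{-2}\kappa^{\beta(p)}$.

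*Proof.* Put $\pi=p+1/L$, $q=1-\pi\ge0.09$, $\omega=q/\pi$ and $s=1/(1+\pi/L)$. Direct calculation gives
$$1-s(q+\pi v)=\frac{1-\rho v}{1+\omega\rho},\qquad \frac1{2L^2}\le1-s\le1-\rho.\tag{8}$$
Let $\lambda=\beta(\pi)\ln(1/\kappa)$ if $\omega\ge1$, and $\lambda=0$ otherwise. Let $\gamma=(1-s)\kappa^{\beta(\pi)}/6$, which has the required size by (6) and (8). Define sequences $\mu_K$ and $f_K$ by their generating functions
$$\mu(\zeta)=\frac{(1-s)\zeta}{1-s\zeta},\qquad f(\zeta)=(1-\zeta)\exp\Big(2\lambda-\frac{2\lambda}{1-s\zeta}\Big).$$
On $|\zeta|<1/s$ we have $|f|\le3e^\lambda$. Hence $\gamma|f_K|\le(1-s)s^K/2\le\mu_K$ for $K\ge1$. Also $f(0)=1$ and $f(1)=0$. So $\mu$ and $\mu+\gamma f$ are probability distributions, with masses $0$ and $\gamma$ at zero.

Thinning substitutes $\zeta=q+\pi v$. Denote the resulting coefficients by $\tilde\mu_j$ and $\tilde f_j$. By (8),
$$\mu(q+\pi v)=\frac{(1-\rho)(q+\pi v)}{1-\rho v},\qquad\text{so}\qquad\tilde\mu_j\ge q(1-\rho)\rho^j.$$
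Again by (8), $|f(q+\pi v)|\le3e^{\lambda(1-\omega\rho)}$ on $|v|<1/\rho$. For both choices of $\lambda$, Cauchy's estimate and $\kappa^\rho\le e\kappa$ give
$$\gamma|\tilde f_j|\le\tfrac12(1-s)\kappa^{\rho/2}\rho^j\le(1-\rho)\sqrt\kappa\,\rho^j.$$
Thus the two thinned distributions have $\chi^2=\sum_j\gamma^2\tilde f_j^2/\tilde\mu_j\le\kappa/q$.

Let $n=\lceil3L^3\rceil$. A bag consists of the single candidate, $\min\{K,n\}$ copies of $u$, and fillers. Take $K\sim\mu$ for $Q_0$ and $K\sim\mu+\gamma f$ for $Q_1$. Truncation changes each law by at most $2s^n\le e^{-L}\le\kappa$ in total variation. So the thinned non-fillers satisfy $H^2\le C\kappa$. Since $n+1\le N/(8L^2)$, Lemma 11 transfers this bound to sub-bags. ∎

## B. Proof of Theorem 1

**Upper bound.** Let $J\le2L$ be the number of levels, and put $U^{(J+1)}=\mathcal Z$. Suppose a negative bag is first met by $U^{(j+1)}$ and scores at least as high as a positive bag. Then $U^{(j)}$ misses the positive bag. Therefore
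$$\mathrm{err}(s_{\hat\phi})\le\mathrm{FP}(U^{(1)})+\sum_{j=1}^J\mathrm{FP}(U^{(j+1)})\,\mathrm{FN}(U^{(j)}).$$
Adjacent levels are independent given the first part, and $\alpha_{J+1}>1$. By Lemma 5,
$$\mathbb E\,\mathrm{err}(s_{\hat\phi})\le\alpha_1+C\sum_{j=1}^J\Big(\frac{\sqrt{\alpha_j\Delta}}p+\frac{\alpha_jdL}{pm_+}+\frac{dL}{p^2m_-}\Big).$$
The geometric sums $\sum\alpha_j$ and $\sum\sqrt{\alpha_j}$ are bounded by constants, which gives the claim.

**Lower bound: the sampling terms.** It suffices to bound $\mathcal E$ by each of the three terms separately. Lemma 7 gives the term in $m_+$. If $p>1/(10L^2)$, it also gives the term in $m_-$, because $d/(pm_-)\ge d/(10L^2p^2m_-)$. If $p\le1/(10L^2)$, Lemmas 8 and 10 give $\mathcal E\ge cL^{-2}\min\{1,d/(p^2m_-)\}$.

**Lower bound: the term in $\Delta$.** Let $\Delta>0$ and $p\le1/(10L^2)$. We may take $d=1$. Use $n,R,r,\sigma$ and $\gamma=1/(4R)$ from Lemma 10, and put
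$$k=\max\{2,\lceil1/(r\sqrt\Delta)\rceil\},\qquad b=\frac1{3kr}.$$
Define $P_+^S$ as in Lemma 8 with $a=1/k$. We now make the witness indistinguishable from the decoys in the negative data as well.

For a candidate $x$, let $M_x(y)$ fill each of $r$ active positions with $x$ independently with probability $y$. Its derivative at $y=0$ is $r(\langle x\rangle-\langle o\rangle)$, where the lone $x$ occupies a uniform active position. Put $c_J=\sigma_JR/(Jr)$, so that $\sum|c_J|\le2R/r\le2$.

Condition on sampled positions that include at most $n$ active ones. Each sub-bag then has a probability $f(y)$ under $M_x(y)$ that is a polynomial of degree at most $n$. Apply Lemma 9 to the polynomial $J\mapsto(f(J/R)-f(0))R/J$, whose value at zero is $f'(0)$. It shows that the signed measure
$$\Lambda_x=\langle x\rangle-\langle o\rangle-\sum_{J=1}^Rc_J\big(M_x(J/R)-\langle o\rangle\big)$$
induces the zero measure on these sub-bags.

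Write $c_J^\pm$ for the positive and negative parts of $c_J$. Define $P_-^S$ as the sum of

- $b\big(\langle x\rangle+\sum_Jc_J^-M_x(J/R)\big)$ for each candidate $x\notin S$,
- $b\sum_Jc_J^+M_x(J/R)$ for the candidate $x\in S$,
- the remaining mass on $\langle o\rangle$.

The first two items have total mass at most $3krb=1$. For neighbors $\{x\}$ and $\{x'\}$, the negative distributions differ by $b(\Lambda_{x'}-\Lambda_x)$. Together with the proof of Lemma 10 and (7), this shows that the training data are within total variation $(m_++m_-)e^{-L}\le1/2$.

The scorer $s_{\phi_S}$ errs only through ties between the positive bag $\langle x\rangle$, $x\in S$, and negative bags containing $x$. Hence
$$\mathrm{err}(s_{\phi_S})\le\frac12\cdot\frac\gamma k\cdot\frac{2Rb}r=\frac1{12k^2r^2}\le\Delta.$$
Lemma 6 applies with $\epsilon_+=\gamma/k$ and $\epsilon_-=(k-1)rb\ge1/6$. It gives $\mathcal E\ge\gamma/(24k)\ge cL^{-2}\min\{1,\sqrt\Delta/p\}$. ∎

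## C. Proof of Theorem 2 and Corollary 1

**Upper bound.** Let $x=\max\{1,m_+/(\alpha pm_-)\}$, so that $x\le e^L$. Lemma 5 gives $\mathcal R(\alpha)\le CdLx/(pm_+)$. This suffices if $p<2/L$, since then $x^{\beta(p)}\le e^2$. It also suffices if the value of $\kappa$ in (5) exceeds $1/8$, since then $x\le C$.

In the remaining case, use the debiased rule. We have $\pi\ge1/L$ and, for large $C_0$, $e^{-L}\le\kappa\le1/8$.

*Step 1: the bonus covers the variance.* Write (3) as $\Gamma=Y+Z$, where $Z=\kappa\rho^i\mathbb 1\{j\ge1\}$. Lemma 3 gives $|Y|\le\frac14\sqrt\kappa\,\rho^i\mathbb 1\{j\ge1\}$. Thus $\Gamma\ge-1/4$, $Y^2\le Z/16$ and $Z^2\le Z/8$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$\ln(1+\Gamma)\ge Y+Z-2Y^2-2Z^2\ge Y+Z/2.$$

*Step 2: the bonus covers the bias.* Fix $h$, $U$ and a whole positive bag $\mathcal X$. Let $K=K_U(\mathcal X)$ and $K'=K_{h\setminus U}(\mathcal X)$. The counts $i\sim\mathrm{Bin}(K,\pi)$ and $j\sim\mathrm{Bin}(K',\pi)$ are independent, so $\mathbb EZ\ge\kappa\pi\bar\rho^{\,K}\mathbb 1\{K'\ge1\}$.

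Let $\chi=\mathbb 1\{K=0,K'\ge1\}$ indicate that $U$ misses $\mathcal X$ and $h$ meets it. By Lemma 3,
$$|\mathbb EY-\theta\chi|\le2\theta\kappa^{\beta(\pi)}\bar\rho^{\,K}\mathbb 1\{K'\ge1\}=\frac\kappa{8L}\bar\rho^{\,K}\mathbb 1\{K'\ge1\}\le\frac{\mathbb EZ}8.$$
With Step 1, this gives
$$\mathbb E\ln(1+\Gamma)\ge\theta\chi,\qquad \mathbb E\Gamma\le\theta\chi+2\,\mathbb EZ.\tag{9}$$

*Step 3: the added weight.* Multiply the second inequality in (9) by $w_h^\tau$, sum over $h$, and average. Lemma 4 gives
$$I\le\theta\,\mathbb E\big[W(\mathcal X)e^{-W(\mathcal X)}\big]+2\kappa(L+1).$$
Now $We^{-W}\le Le^{-W}+Le^{-L}$ and $\mathbb Ee^{-W(\mathcal X)}=\overline{\mathrm{FN}}$. Since $\theta L\le1/16$ and $e^{-L}\le\kappa$,
$$I\le\theta L\,\overline{\mathrm{FN}}+3\kappa L\le L.\tag{10}$$

*Step 4: the two error rates.* The first inequality in (9) and Lemma 2 give
$$\theta n_+\big(\overline{\mathrm{FN}}-\mathrm{FN}(h)\big)\le3dL+n_-\mathrm{fp}(h).$$
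Take $h=\tilde h$ from Lemma 1 with $\Delta=0$ and $\eta=e^{-L}$, and average over the first part. As $\theta\le p$, we obtain $\theta n_+\mathbb E\,\overline{\mathrm{FN}}\le CdL$. By (5) and (6),
$$\mathbb E\,\overline{\mathrm{FN}}\le\frac{CdL^2}{m_+}\kappa^{\beta(\pi)-1}\le\frac{CdL^3}{m_+}x^{1-\beta(p)}.$$
By Lemma 2 and (10),
$$\mathbb E\,\overline{\mathrm{FP}}\le\frac{2(1+CdL^2+3\kappa Ln_+)}{pn_-}\le\frac{CdL^2}{pm_-}+\frac\alpha2\le\alpha$$
for large $C_0$. Passing to the real run completes the upper bound.

**Lower bound.** Now put $\kappa=\alpha pm_-/m_+\ge e^{-L}$. If $\kappa\ge1$, use Lemma 7. If $\kappa<1$ and $p\le1/(10L^2)$, Lemmas 8 and 10 give
$$\mathcal R(\alpha)\ge cL^{-2}\min\Big\{1,\frac d{pm_+\kappa}\Big\}\ge cL^{-2}\Psi(\alpha).$$
Otherwise use Lemmas 8 and 12. Since $d/(\kappa m_+)\le1$ and $p>1/(10L^2)$, they give
$$\mathcal R(\alpha)\ge cL^{-2}\frac d{m_+}\kappa^{\beta(p)-1}\ge cL^{-4}\Psi(\alpha).\qquad∎$$

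**Corollary 1.** Substitution gives $\Psi(\alpha^*)=\alpha^*$. The learner above therefore has $\mathbb E[\mathrm{FP}+\mathrm{FN}]\le CL^3\alpha^*$. Conversely, on the class used in the lower bound, every learner has worst-case expected FP above $\alpha^*$ or worst-case expected FN at least $cL^{-4}\alpha^*$. ∎

## D. Proof of Proposition 1

If $8B^2\le N$, put $n=B$. Otherwise put $n=\lfloor1/(64p)\rfloor$, which is at least one because $1\le m_+\le\frac14e^{1/(64p)}$. In both cases $8n^2\le N$.

Take $R=4n^2$ and $\sigma=\sigma^+-\sigma^-$ from Lemma 9, so that $\|\sigma^+\|_1\le3/2$. The distributions
$$\mu=\frac{\sigma^+}{\|\sigma^+\|_1},\qquad \nu=\frac{\delta_0+\sigma^-}{\|\sigma^+\|_1}$$
have equal moments up to order $n$, while $\mu(0)=0$ and $\nu(0)\ge2/3$.

Let $\mathcal F$ consist of the indicators of two instances $x$ and $x'$. Negative bags contain only fillers. A positive bag has two blocks of $R$ active positions, holding $K$ copies of $x$ and $K'$ copies of $x'$ at uniformly random places. In one problem $(K,K')\sim\mu\otimes\nu$, and in the other $(K,K')\sim\nu\otimes\mu$.

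In each problem, one scorer is perfect under max pooling. The other gives all-zero scores to every negative bag and to at least $2/3$ of the positive bags. Its error is thus at least $1/3$ under any pooling.

By moment matching, the two sub-bag laws agree unless more than $n$ active positions are sampled. This is impossible when $n=B$. Otherwise, by (7), it has probability at most $(8enp)^{n+1}\le e^{-(n+1)}\le e^{-N/(64B)}$. So the training data are within total variation $1/4$. In one of the two problems the learner selects the wrong scorer with probability at least $3/8$, and its expected error is at least $1/8$. ∎
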